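\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Seff}{\Sigma_{\mathrm{eff}}}
\newcommand{\Ptail}{P_{\mathrm{tail}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Tight Bounds for Privately Approximating the 2nd-Moment Matrix\\ of a Subsamplable Input}
\author{Claude}
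\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider private estimation of the second moment matrix of a worst-case dataset in $\R^d$ that is $(m,\alpha,\beta)$-\emph{subsamplable}: drawing $m$ or more of its points at random gives a $(1\pm\alpha)$ spectral approximation with probability at least $1-\beta$. Mahpud and Sheffet gave a $\rho$-zCDP algorithm that reaches accuracy $1\pm\gamma$, apart from the contribution of a small set of tail points, from roughly $m\sqrt{d/\rho}\,(\sqrt{\log R}+1/\gamma)$ points, where $R$ is the range of the input. They require $\beta=O(\alpha/\log R)$ and ask whether a constant $\beta$ is enough.

We show that every fixed $\beta<1$ is enough, and we reduce the number of points to $O(m\sqrt{d/\rho}\,(\alpha^2\sqrt{\log R}+\Psi))$. Here $\Psi=\alpha^2/\gamma^2$ once $\gamma$ exceeds a constant multiple of $\alpha$, and $\Psi=1/\gamma$ otherwise. We obtain the analogous bound under pure differential privacy. In both models we prove lower bounds that match up to constants, outside the transition $\gamma=\Theta(\alpha)$. Under approximate differential privacy we remove the dependence on $R$ altogether.
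\end{abstract}

\section{Introduction}
\label{sec:intro}

Regression, PCA and whitening all start from the second moment matrix $\Sigma=\frac1n\sum_i x_ix_i^T$ of a dataset $X=(x_1,\dots,x_n)$ in $\R^d$. These tasks call for an estimate that is multiplicatively accurate in every direction, including those in which the data hardly vary.

Differential privacy (DP) makes this difficult. Noise that hides a point of norm $R$ has scale $R^2/n$, which can overwhelm the small eigenvalues of $\Sigma$. Moreover, if a handful of points account for all of the variance in some direction, then no private algorithm can report that variance. Some assumption on the input is therefore needed. Mahpud and Sheffet~\cite{MS25} proposed one that does not involve any generating distribution.

\paragraph{Subsamplability Assumption.}
\begin{definition}[\cite{MS25}]
\label{def:sub}
Let $\hat\Sigma_k$ be the second moment matrix of $k$ independent uniform draws from $X$. The dataset $X$ is \emph{$(m,\alpha,\beta)$-subsamplable} if for every integer $k\ge m$,
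\[ \Pr[(1-\alpha)\Sigma\preceq\hat\Sigma_k\preceq(1+\alpha)\Sigma]\ge1-\beta. \]
\end{definition}
Such a dataset may still contain a few extreme points. Let $\Ptail$ consist of the points with $x^T\Sigma^{-1}x>(1+\alpha)m$, and let $\Seff=\frac1n\sum_{x_i\notin\Ptail}x_ix_i^T$. (By Cauchy--Schwarz, this is the tail set of~\cite{MS25}.) The goal is to release a matrix $\tilde\Sigma$ with
\begin{equation}
\label{eq:goal}
(1-\gamma)\Seff\preceq\tilde\Sigma\preceq(1+\gamma)\Sigma .
\end{equation}
The main theorem of~\cite{MS25} achieves~\eqref{eq:goal} under zero-concentrated DP (zCDP) when $\Sigma\succeq I$, all points have norm at most $R$, and $\beta=O(\alpha/\log R)$. Allowing a constant $\beta$ is posed there as an open problem. That work also gives no lower bound, and its sample size gains nothing from a small $\alpha$.

\paragraph{Contributions.}
We resolve the open problem and lower the sample size. The table below states the bounds for fixed $\beta$ and constant success probability. In it, $\Psi=\alpha^2/\gamma^2$ if $\gamma$ is at least a large constant times $\alpha$, and $\Psi=1/\gamma$ otherwise.

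\begin{center}
\begin{tabular}{llll}
\toprule
 & Privacy & Allowed $\beta$ & Number of points, up to constants\\
\midrule
\cite{MS25} & $\rho$-zCDP & $O(\alpha/\log R)$ & $m\sqrt{d/\rho}\,(\sqrt{\log R}\,\log\log R+1/\gamma)$\\
Theorem~\ref{thm:main}(a) & $\rho$-zCDP & any fixed $\beta<1$ & $m\sqrt{d/\rho}\,(\alpha^2\sqrt{\log R}+\Psi)$\\
Theorem~\ref{thm:main}(b) & $\epsilon$-DP & any fixed $\beta<1$ & $(md/\epsilon)(\alpha^2\log R+\Psi)$\\
Theorem~\ref{thm:main}(c) & $(\epsilon,\delta)$-DP & any fixed $\beta<1$ & $(m/\epsilon)(\alpha^2\log(1/\delta)+\Psi\sqrt{d\log(1/\delta)})$\\
\bottomrule
\end{tabular}
\end{center}

Thus the cost of the range drops by a factor of $\alpha^2$. When $\gamma$ is at least a large constant times $\alpha$, the cost of accuracy drops by a factor of $\alpha^2/\gamma$, and the output approximates $\Sigma$ itself from both sides. Theorem~\ref{thm:lower} shows that the zCDP and pure DP bounds are optimal up to constants, including their dependence on the failure probability. The exception is a window of values $\gamma=\Theta(\alpha)$, across which the cost of accuracy changes by a factor of $1/\alpha$. We prove no lower bound for approximate DP.

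The main step is a converse to matrix concentration. Bounds on leverage scores are known to imply subsamplability. We show that, conversely, the points of leverage above $L$ in a subsamplable input carry only an $O(\alpha+\alpha^2m/L)$ share of the second moment in any direction (Lemma~\ref{lem:profile}). Hence the points of leverage $O(\alpha^2m)$ already form a \emph{core} that carries a constant share of $\Sigma$. We then give two private preconditioners that need only a core, however many points lie outside it. The first is an iteration that recovers from rounds with large noise, which avoids a union bound over rounds. The second is affine invariant and needs no range.

\paragraph{Organization.}
We end this section with related work, and Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:baseline} states the results we improve, and Section~\ref{sec:initial} states the range-free preconditioner. The main algorithm and theorem appear in Section~\ref{sec:main}, their analysis in Section~\ref{sec:analysis}, and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:app} treats a distribution mixed with a constant fraction of outliers. The longer proofs are in the appendices.

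\paragraph{Related Work.}
Dwork et al.~\cite{DTTZ14} analyzed Gaussian perturbation of the second moment matrix of bounded data. Under pure DP, d'Orsi and Novikov~\cite{DN25} attained the optimal spectral error $O(d/(\epsilon n))$ for points in the unit ball, and d'Orsi, Novikov and McKelvie~\cite{DNM26} settled all Schatten norms. These guarantees are additive. We use the same rate as a building block, realizing it by a difference of two Wishart matrices because its tails are easy to handle. Noise from a single Wishart matrix was considered in~\cite{JXZ16,She19}.

Multiplicative guarantees by iterated private preconditioning originate with Kamath et al.~\cite{KLSU19}, for Gaussian data. Biswas et al.~\cite{BDKU20} gave a simpler iteration, Alabi et al.~\cite{AKTVZ23} gave one for pure DP, and~\cite{MS25} extended the approach to subsamplable inputs. The update in our Algorithm~\ref{alg:iter} is essentially that of~\cite{BDKU20}. We add an analysis for worst-case inputs with a core, in which individual rounds may fail, and we finish with the usual majority selection.

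Under approximate DP, the dependence on the range was removed for Gaussians in~\cite{KMSSU22,AL22,KMV22}. Brown, Hopkins and Smith~\cite{BHS23}, and independently Duchi, Haque and Kuditipudi~\cite{DHK23}, built stable estimators for data with few high-leverage points. Our range-free preconditioner follows the plan of~\cite{BHS23}: an interleaved family of estimators, propose-test-release~\cite{DL09}, and the Gaussian sampling mechanism~\cite{AKTVZ23}. Their stability proof counts discarded points. We replace that count by a trace identity for leverage-capping weights. Such weights appear in Cohen et al.~\cite{CLMMPS15}, and they define a Huber-type M-estimator of scatter~\cite{Mar76}.

Our structural lemma starts from a vector form of Esseen's inequality for concentration functions~\cite{Ess68}, which we prove for completeness. Our lower bound is a packing argument~\cite{HT10,BS16} over rank-one perturbations, a family also used in~\cite{DNM26}.

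\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms. For symmetric $M$, the matrix $[M]_+$ is obtained by replacing its negative eigenvalues with zero. The letter $C$ denotes a sufficiently large absolute constant that may change between statements. We do not optimize constants, and we assume exact real arithmetic.

Accuracy statements assume $\Sigma\succ0$. The \emph{leverage} of a point is $\ell(x)=x^T\Sigma^{-1}x$, and its average over $X$ is $d$. For $A\succ0$ we have $x^TA^{-1}x\le L$ if and only if $xx^T\preceq LA$. We put
\[ \Sigma_{\le L}=\frac1n\sum_{i:\ \ell(x_i)\le L}x_ix_i^T, \qquad\text{so that}\qquad \Seff=\Sigma_{\le(1+\alpha)m}. \]
The failure probability is $\xi\in(0,1)$, and $D=d+\ln(1/\xi)$.

\begin{definition}
\label{def:core}
For $\lambda>0$ and $c\in(0,1]$, the dataset has a \emph{$(\lambda,c)$-core} if $\Sigma_{\le\lambda}\succeq c\Sigma$. The points of leverage at most $\lambda$ are then called \emph{core points}.
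\end{definition}

\begin{definition}[\cite{DMNS06,BS16}]
Two datasets are \emph{neighbors} if one results from the other by replacing a point. An algorithm $\mathcal A$ is \emph{$(\epsilon,\delta)$-DP} if $\Pr[\mathcal A(X)\in S]\le e^\epsilon\Pr[\mathcal A(X')\in S]+\delta$ for all neighbors $X,X'$ and events $S$. It is \emph{$\epsilon$-DP} if this holds with $\delta=0$. It is \emph{$\rho$-zCDP} if, for all neighbors and all $s>1$, the R\'enyi divergence of order $s$ between $\mathcal A(X)$ and $\mathcal A(X')$ is at most $\rho s$.
\end{definition}

We treat three privacy models together. Each has a subadditive cost function $\Gamma$:
\begin{itemize}
\item[(a)] $\rho$-zCDP, with $\Gamma(t)=\sqrt{t/\rho}$;
\item[(b)] $\epsilon$-DP, with $\Gamma(t)=t/\epsilon$;
\item[(c)] $(\epsilon,\delta)$-DP for $\epsilon,\delta\in(0,1]$, where we set $\rho=\epsilon^2/(32\ln(2/\delta))$ and $\Gamma(t)=\sqrt{t/\rho}$.
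\end{itemize}

\begin{fact}[\cite{DR14,BS16}]
\label{fact:dp}
Privacy parameters add under adaptive composition and are preserved by post-processing. Adding independent $\mathcal N(0,\sigma^2)$ noise to each coordinate of a statistic of $L_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Adding $\mathrm{Lap}(1/\epsilon)$ to a real statistic of sensitivity $1$ is $\epsilon$-DP. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. For datasets that differ in $k$ points, $\rho$-zCDP and $\epsilon$-DP hold with parameters $k^2\rho$ and $k\epsilon$.
\end{fact}

\begin{fact}[see~\cite{Ver18} for (i)--(iv), and~\cite{LT91} for (v)]
\label{fact:prob}\leavevmode
\begin{itemize}
\item[(i)] A standard Gaussian matrix $Z$ of size $d\times d$ or $d\times(d+1)$ has $\E\|Z\|^2\le Cd$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $C\sqrt t$ w.p.\ at most $2e^{-t}$.
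\item[(ii)] The second moment matrix of $\lceil CD\rceil$ independent draws from $\mathcal N(0,A)$ lies between $A/2$ and $2A$ w.p.\ $\ge1-\xi/4$.
\item[(iii)] For independent standard Gaussians $g_i$ and reals $\theta_i$, we have $\sum_i\theta_i(g_i^2-1)\le C(\|\theta\|_2\sqrt t+\|\theta\|_\infty t)$ w.p.\ $\ge1-2e^{-t}$.
\item[(iv)] (Bernstein.) The average of $k$ i.i.d.\ variables in $[0,L]$ with mean $\mu$ deviates from $\mu$ by more than $t$ w.p.\ at most $2\exp(-kt^2/(2L(\mu+t)))$.
\item[(v)] (L\'evy.) Independent symmetric random vectors $Z_i$ in a normed space satisfy $\Pr[\max_i\|Z_i\|>t]\le2\Pr[\|\sum_iZ_i\|>t]$.
\end{itemize}
\end{fact}

\section{Technical Analysis}

\subsection{Baseline}
\label{sec:baseline}
Our point of comparison is the following result.

\begin{theorem}[\cite{MS25}]
\label{thm:MS}
Let $X$ be $(m,\alpha,\beta)$-subsamplable, with $\Sigma\succeq I$ and all norms at most $R$. Assume $\alpha\le1/2$ and $\beta\le\alpha/\big(4(1+\alpha)\log\frac{R^2}{(1+\alpha)m}\big)$, and put $T'=\log_{7/3}\frac{R^2}{640(1-\alpha)m}$. There is a $\rho$-zCDP algorithm that achieves~\eqref{eq:goal} w.p.\ $\ge1-2\xi$ once
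\[ n\ge Cm\sqrt{d/\rho}\,\Big(\sqrt{T'}\log(T'/\xi)+\frac{\log(1/\xi)}\gamma\Big). \]
\end{theorem}

The same paper derives from~\cite{AL22} a range-free $(\epsilon,\delta)$-DP algorithm based on subsample-and-aggregate. It has accuracy $2\alpha$, uses about $md/(\alpha\epsilon)$ points up to logarithmic factors, and requires $\beta\le\xi m/(2n)$. For accuracy $O(\alpha)$, our Theorem~\ref{thm:main}(c) uses about $m\sqrt d/\epsilon$ points. Our proofs rely on neither of these two results.

\subsection{Removing the Initial Parameters}
\label{sec:initial}
In models (a) and (b) we keep the normalization of Theorem~\ref{thm:MS}, namely $\Sigma\succeq I$ and $\|x_i\|\le R$. Our lower bound shows that a dependence on $R$ is unavoidable there. In model (c) we need neither a bound on the norms nor a bound on the least eigenvalue. Appendix~\ref{apx:stable} presents Algorithm~\ref{alg:stable} and proves the following.

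\begin{lemma}
\label{lem:stable}
Algorithm~\ref{alg:stable} is $(\epsilon/2,\delta/2)$-DP. If $X$ has a $(\lambda,c)$-core and
\[ n\ge C\lambda c^{-2}\Big(\Gamma(D)+\frac1\epsilon\ln\frac2{\delta\xi}\Big), \]
then w.p.\ $\ge1-\xi/2$ its output satisfies $\frac c2\Sigma\preceq A\preceq2\Sigma$.
\end{lemma}

\subsection{Main Algorithm and Theorem}
\label{sec:main}
The algorithm first finds a constant-factor approximation $A$ of $\Sigma$. It then whitens by $A$, clips, and adds noise. For $A\succ0$ and $L>0$, define the clipped second moment matrix
\[ F_L(A)=\frac1n\sum_i\min\Big\{1,\frac L{x_i^TA^{-1}x_i}\Big\}\,x_ix_i^T, \]
where zero points contribute zero. Note that $F_L(A)\preceq\Sigma$. The subroutine $\mathrm{NoisyClip}(A,L,s)$ spends a share $s$ of the privacy budget. It returns $A^{-1/2}F_L(A)A^{-1/2}+N$, where
\[ N=\frac L{n\sqrt{s\rho}}\cdot\frac{Z+Z^T}2\ \text{ in models (a) and (c)},\qquad N=\frac L{ns\epsilon}\,(ZZ^T-Z'Z'^T)\ \text{ in model (b)}. \]
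Here $Z,Z'$ are independent standard Gaussian matrices, of size $d\times d$ in the first case and $d\times(d+1)$ in the second.

\begin{algorithm}[ht]
\caption{Private Second Moment Estimation from a Core}
\label{alg:main}
\textbf{Input:} dataset $X$, core parameters $\lambda,c$, leverage threshold $\Lambda$, failure probability $\xi$, privacy parameters, and in models (a) and (b) a radius $R$.
\begin{algorithmic}[1]
\STATE Obtain $A$ from Algorithm~\ref{alg:iter} in models (a) and (b), or from Algorithm~\ref{alg:stable} in model (c).
\STATE $a\gets c^2/32$
\STATE \textbf{return} $\tilde\Sigma=A^{1/2}\,\mathrm{NoisyClip}(A,\Lambda/a,1/2)\,A^{1/2}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Self-Correcting Preconditioner}
\label{alg:iter}
\textbf{Input:} dataset $X$, core parameters $\lambda,c$, radius $R$, privacy parameter.
\begin{algorithmic}[1]
\STATE $\tau\gets\lceil6\log_2(2+R^2/\lambda)\rceil$, \quad $A_0\gets I$
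\FOR{$t=1,\dots,\tau$}
\STATE $H_t\gets[\mathrm{NoisyClip}(A_{t-1},2\lambda/c,1/(2\tau))]_++\frac1{12}I$
\STATE $A_t\gets A_{t-1}^{1/2}H_tA_{t-1}^{1/2}$
\ENDFOR
\STATE Call $s,t\in\{1,\dots,\tau\}$ \emph{close} if $\frac c8A_s\preceq A_t\preceq\frac8cA_s$.
\STATE \textbf{return} $A_t$ for the first $t$ that is close to more than $\tau/2$ indices, or $I$ if there is no such $t$.
\end{algorithmic}
\end{algorithm}

From here through Section~\ref{sec:analysis} we assume $m^{-1/2}\le\alpha\le1/2$. The lower bound on $\alpha$ costs no generality: raising $m$ to $4$ and $\alpha$ to $m^{-1/2}$, if needed, preserves subsamplability and can only enlarge $\Seff$.

\begin{theorem}
\label{thm:main}
Let $\beta\in(0,1)$, $\gamma\in(0,1]$ and $K=(2/(1-\beta))^C$. Define
\[ T=\ln\Big(2+\frac{R^2}{\alpha^2m}\Big),\qquad \gamma_0=K\alpha\min\{1,\beta\ln(1/\alpha)\},\qquad
\Psi=\begin{cases}\dfrac{\alpha^2}{\gamma(\gamma+\alpha)}&\text{if }\gamma\ge\gamma_0,\\[2mm] 1/\gamma&\text{if }\gamma<\gamma_0.\end{cases} \]
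There is a choice of $\lambda,c,\Lambda$, depending only on $m,\alpha,\beta,\gamma,d$, for which the following holds. In each of the three models, Algorithm~\ref{alg:main} is private on all inputs. Suppose that $X$ is $(m,\alpha,\beta)$-subsamplable and that
\begin{itemize}
\item[(a)] for $\rho$-zCDP: $\Sigma\succeq I$, all $\|x_i\|\le R$, and $n\ge\frac{Km}{\sqrt\rho}\big(\alpha^2\sqrt{dT}+\Psi\sqrt D\big)$;
\item[(b)] for $\epsilon$-DP: $\Sigma\succeq I$, all $\|x_i\|\le R$, and $n\ge\frac{Km}\epsilon\big(\alpha^2dT+\Psi D\big)$;
\item[(c)] for $(\epsilon,\delta)$-DP: $\Sigma\succ0$ and $n\ge\frac{Km}\epsilon\big(\alpha^2\ln\frac2{\delta\xi}+\Psi\sqrt{D\ln(2/\delta)}\big)$.
\end{itemize}
Then (1) $|\Ptail|\le\frac nm\ln\frac1{1-\beta}$, and (2) w.p.\ $\ge1-\xi$,
\[ (1-\gamma)\Seff\preceq\tilde\Sigma\preceq(1+\gamma)\Sigma. \]
Moreover, if $\gamma\ge K\alpha$ then (2) holds with $\Sigma$ in place of $\Seff$.
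\end{theorem}

We always have $\alpha^2/2\le\Psi\le1/\gamma$. For fixed $\beta$ we have $\gamma_0=\Theta(\alpha)$, which gives the table in Section~\ref{sec:intro}. For small $\beta$ there is also a range $\gamma_0\le\gamma\le\alpha$, in which $\Psi=\Theta(\alpha/\gamma)$. In models (a) and (b) the algorithm makes $O(T)$ passes over the data, each costing $O(nd^2)$, and performs $O(T^2)$ operations on $d\times d$ matrices. In model (c) it solves $O(n)$ semidefinite programs, which we take to be solved exactly.

\subsection{Algorithm's Analysis}
\label{sec:analysis}
We first determine how the second moment of a subsamplable input is distributed among leverage scores. We then analyze the algorithm on inputs with a core, and finally combine the two parts. Write $p=1-\beta$. In the next four statements, $X$ is $(m,\alpha,\beta)$-subsamplable.

The restriction on $\beta$ in Theorem~\ref{thm:MS} comes from bounding the contribution of $\Ptail$ separately at each of $\log R$ scales. We avoid this by using the lower inequality in Definition~\ref{def:sub}.

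\begin{claim}
\label{clm:eff}
$|\Ptail|\le\frac nm\ln(1/p)$ and $\Seff\succeq(1-\alpha)p\,\Sigma$.
\end{claim}
\begin{proof}
Draw $\hat x_1,\dots,\hat x_m$, and let $\mathcal E$ be the event in Definition~\ref{def:sub}. On $\mathcal E$ every draw satisfies $\hat x_j\hat x_j^T/m\preceq(1+\alpha)\Sigma$, so no draw lies in $\Ptail$. Hence $p\le(1-|\Ptail|/n)^m\le e^{-m|\Ptail|/n}$, which is the first assertion. It also follows that
\[ (1-\alpha)\Sigma\cdot\one[\mathcal E]\preceq\frac1m\sum_j\hat x_j\hat x_j^T\,\one[\hat x_j\notin\Ptail]. \]
Taking expectations gives the second assertion.
\end{proof}

This yields a core at leverage $(1+\alpha)m$. The next lemma lowers that level to $O(\alpha^2m)$.

\begin{lemma}
\label{lem:profile}
There is $K_0=K_0(p)$ with $1\le K_0\le(2/p)^C$ such that for every $L>0$,
\[ \Sigma-\Sigma_{\le L}\preceq K_0\Big(\alpha+\frac{\alpha^2m}L\Big)\Sigma . \]
\end{lemma}
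\begin{proof}[Proof sketch]
Let $y$ be a random whitened point and $u$ a unit vector. The vector $W=\ip yuy$ has mean $u$ and squared norm $\ell\ip yu^2$. Sums of copies of $W$ concentrate, which bounds a truncated variance of $W$ by $O(\alpha^2m)$. The draws removed by truncation occur only $O(1)$ times, in expectation, among $2m$ draws. Their partial sums therefore take few values, and yet they must track a linear function of the sample size on all of $[m,2m]$. This forces their mean to be $O(\alpha)$. The full proof is in Appendix~\ref{apx:profile}.
\end{proof}

\begin{corollary}
\label{cor:core}
$X$ has a $(\lambda,c)$-core with $\lambda=24K_0^2\alpha^2m$ and $c=p/2$. In particular, $d\le\lambda/c$.
\end{corollary}
\begin{proof}
If $K_0\alpha\le1/4$, then Lemma~\ref{lem:profile} gives $\Sigma_{\le\lambda}\succeq\Sigma/2$. Otherwise $\lambda\ge\frac32m\ge(1+\alpha)m$, and Claim~\ref{clm:eff} applies. Finally, $cd\le\tr(\Sigma^{-1}\Sigma_{\le\lambda})\le\lambda$.
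\end{proof}

For small $\beta$ we use one more estimate, proved by symmetrization in Appendix~\ref{apx:smallbeta}.

\begin{claim}
\label{clm:smallbeta}
If $\beta\le1/8$ and $\Lambda=2\alpha m+2d$, then $\Seff-\Sigma_{\le\Lambda}\preceq24\beta\frac\Lambda m\lceil\log_2(1/\alpha)\rceil\,\Sigma$.
\end{claim}

We now turn to the algorithm, starting with its noise.

\begin{claim}
\label{clm:noise}
$\mathrm{NoisyClip}(A,L,s)$ is $s\rho$-zCDP in models (a) and (c), and $s\epsilon$-DP in model (b). The noise matrices of $\tau\ge1$ calls with threshold $L$ and share $1/(2\tau)$ satisfy, w.p.\ $\ge1-\xi/2$,
\[ \frac1\tau\sum_{t=1}^\tau\|N_t\|\le\frac{CL}n\,\Gamma\big(d\tau+\ln(1/\xi)\big). \]
\end{claim}

The proof is in Appendix~\ref{apx:noise}. The claim controls only the average noise, so some rounds of Algorithm~\ref{alg:iter} may go wrong. The next lemma shows that later rounds repair the damage.

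\begin{lemma}
\label{lem:iter}
Suppose that $X$ has a $(\lambda,c)$-core, $\Sigma\succeq I$, and all $\|x_i\|\le R$. If $n\ge C\frac\lambda c\Gamma(d\tau+\ln(1/\xi))$, then w.p.\ $\ge1-\xi/2$ the output of Algorithm~\ref{alg:iter} satisfies $\frac{c^2}{16}\Sigma\preceq A\preceq\frac{32}c\Sigma$.
\end{lemma}
\begin{proof}
Let $L=2\lambda/c$ and $b_t=\max\{1,12\|N_t\|\}$. Write $G_t=A_{t-1}^{-1/2}F_L(A_{t-1})A_{t-1}^{-1/2}$, so that $H_t=[G_t+N_t]_++I/12$.

\textbf{One round.} Since $G_t\succeq0$, the negative eigenvalues of $G_t+N_t$ have magnitude at most $\|N_t\|$. Hence $H_t\preceq G_t+(2\|N_t\|+\frac1{12})I\preceq G_t+\frac{b_t}4I$. In the other direction, $H_t\succeq I/12$ gives $G_t\preceq H_t+(\|N_t\|-\frac1{12})I\preceq b_tH_t$. Conjugating by $A_{t-1}^{1/2}$, we get
\begin{equation}
\label{eq:round}
\frac1{b_t}F_L(A_{t-1})\preceq A_t\preceq\Sigma+\frac{b_t}4A_{t-1}.
\end{equation}

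\textbf{The invariant.} Define $e_0=\max\{1,R^2/\lambda\}$ and $e_t=b_t\max\{1,e_{t-1}/2\}$. We show by induction that
\[ A_t\preceq2e_t\Sigma\qquad\text{and}\qquad x^TA_t^{-1}x\le e_t\lambda/c\ \text{ for every core point }x. \]
For $t=0$ this follows from $I\preceq\Sigma$ and $\|x\|\le R$. Assume it for $t-1$. Then~\eqref{eq:round} gives $A_t\preceq(1+b_te_{t-1}/2)\Sigma\preceq2e_t\Sigma$. Each core point has weight at least $\min\{1,2/e_{t-1}\}$ in $F_L(A_{t-1})$, so~\eqref{eq:round} also gives
\begin{equation}
\label{eq:low}
A_t\succeq\Sigma_{\le\lambda}/e_t\succeq(c/e_t)\Sigma .
\end{equation}
This implies the second half of the invariant.

\textbf{Counting bad rounds.} For $e\ge1$ we have $0\le\log_2\max\{1,e/2\}\le\log_2e-\one[e>2]$. Applying this to $e_0,\dots,e_\tau$ and telescoping,
\[ \#\{t:e_t>2\}\le\log_2e_0+\sum_{t=1}^\tau\log_2b_t\le\frac\tau6+12\sum_{t=1}^\tau\|N_t\|. \]
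By Claim~\ref{clm:noise}, w.p.\ $\ge1-\xi/2$ we have $\sum_t\|N_t\|\le\tau/72$, and then the count is at most $\tau/3$.

\textbf{Selection.} Call $t\ge1$ \emph{good} if $e_t\le2$. For a good $t$, the invariant and~\eqref{eq:low} give $\frac c2\Sigma\preceq A_t\preceq4\Sigma$. Any two good indices are therefore close, and there are at least $2\tau/3$ of them, so some index is selected. The selected index is close to more than $\tau/2$ indices, and hence to a good one. The stated bounds follow.
\end{proof}

The guarantee of Algorithm~\ref{alg:main} can now be stated without reference to subsamplability.

\begin{lemma}
\label{lem:general}
Algorithm~\ref{alg:main} is private on all inputs. Suppose that $X$ has a $(\lambda,c)$-core and, in models (a) and (b), that $\Sigma\succeq I$ and all $\|x_i\|\le R$. Put
\[ \Phi=\Gamma\big(d\ln(2+R^2/\lambda)+\ln(1/\xi)\big)\ \text{ in (a) and (b)},\qquad \Phi=\Gamma(D)+\tfrac1\epsilon\ln\tfrac2{\delta\xi}\ \text{ in (c)}. \]
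If $\gamma'>0$ and $n\ge Cc^{-4}\big(\lambda\Phi+\Lambda\Gamma(D)/\gamma'\big)$, then w.p.\ $\ge1-\xi$,
\[ \Sigma_{\le\Lambda}-\gamma'\Sigma\preceq\tilde\Sigma\preceq(1+\gamma')\Sigma. \]
\end{lemma}
\begin{proof}
By Claim~\ref{clm:noise} and Lemma~\ref{lem:stable}, each of the two stages spends half of the budget. In model (c) the last call is $(\rho/2)$-zCDP, and hence $(\epsilon/2,\delta/2)$-DP by Fact~\ref{fact:dp}. Privacy follows by composition.

By Lemma~\ref{lem:iter} or Lemma~\ref{lem:stable}, w.p.\ $\ge1-\xi/2$ we have $a\Sigma\preceq A\preceq\Sigma/a$. A point of leverage at most $\Lambda$ then has $x^TA^{-1}x\le\Lambda/a$ and is not clipped. Thus $\Sigma_{\le\Lambda}\preceq F_{\Lambda/a}(A)\preceq\Sigma$. By Claim~\ref{clm:noise} with $\tau=1$, w.p.\ $\ge1-\xi/2$ the last noise matrix has $\|N\|\le C\Lambda\Gamma(D)/(an)\le a\gamma'$. In that case $-\gamma'\Sigma\preceq A^{1/2}NA^{1/2}\preceq\gamma'\Sigma$. Since $\tilde\Sigma=F_{\Lambda/a}(A)+A^{1/2}NA^{1/2}$, the lemma follows.
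\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is part of Lemma~\ref{lem:general}, and (1) is part of Claim~\ref{clm:eff}. Take $\lambda$ and $c=p/2$ from Corollary~\ref{cor:core}, and let $\gamma'=c\gamma/2$. We will choose $\Lambda$ so that
\begin{equation}
\label{eq:Lambda}
\Sigma_{\le\Lambda}\succeq\Seff-\gamma'\Sigma\qquad\text{and}\qquad\Lambda/\gamma'\le(2/p)^{O(1)}\,m\Psi,
\end{equation}
where the exponent does not depend on the choice of $K$.

This suffices. Since $\Gamma$ is subadditive, $\lambda\ge\alpha^2m$ and $\alpha^2\le2\Psi$, the assumed bound on $n$ implies the one in Lemma~\ref{lem:general} when the exponent in $K$ is large enough. That lemma gives $\tilde\Sigma\preceq(1+\gamma)\Sigma$. As $\Seff\succeq c\Sigma$ by Claim~\ref{clm:eff}, it also gives
\[ \tilde\Sigma\succeq\Seff-2\gamma'\Sigma=\Seff-c\gamma\Sigma\succeq(1-\gamma)\Seff. \]

\textbf{Case 1: $\gamma\ge4K_0\alpha/c$.} Take $\Lambda=2K_0\alpha^2m/\gamma'$. Lemma~\ref{lem:profile} gives $\Sigma_{\le\Lambda}\succeq(1-\gamma')\Sigma$. Since $\gamma\ge\alpha$, we have $\Lambda/\gamma'=8K_0\alpha^2m/(c\gamma)^2\le16K_0c^{-2}m\Psi$. This proves~\eqref{eq:Lambda}. It also yields $\tilde\Sigma\succeq(1-2\gamma')\Sigma\succeq(1-\gamma)\Sigma$. For large $K$ this case includes every $\gamma\ge K\alpha$, which proves the last assertion of the theorem.

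\textbf{Case 2: $\gamma_0\le\gamma<4K_0\alpha/c$.} Here $\min\{1,\beta\ln(1/\alpha)\}<4K_0/(cK)\le(\ln2)/8$ for large $K$. Consequently $\beta\le1/8$ and $\gamma\ge K\alpha\beta\ln(1/\alpha)$. In particular, $K_0$ and $1/c$ are bounded by absolute constants. Take $\Lambda=2\alpha m+2d$, which is $O(\alpha m)$ by Corollary~\ref{cor:core}. Claim~\ref{clm:smallbeta} gives $\Seff-\Sigma_{\le\Lambda}\preceq O(\gamma/K)\Sigma\preceq\gamma'\Sigma$. Since $\gamma=O(\alpha)$, we also have $\Lambda/\gamma'=O(\alpha m/\gamma)=O(m\Psi)$.

\textbf{Case 3: all remaining $\gamma$.} Now $\gamma<\gamma_0$, so $\Psi=1/\gamma$. The choice $\Lambda=(1+\alpha)m$ satisfies~\eqref{eq:Lambda}.
\end{proof}

\subsection{A Matching Lower Bound}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Consider model (a) with $\rho\le1/C$ or model (b) with $\epsilon\le1/C$. Let $d\ge2$, $0<\alpha\le1/2$, $\beta\in(0,1)$, $0<\gamma\le1/16$ and $\xi\le1/10$. Assume $m\ge C\alpha^{-2}d\ln(4d/\beta)$, $R^2\ge m$ and $n\ge m$. Suppose that a private algorithm achieves~\eqref{eq:goal} w.p.\ $\ge1-\xi$ on every $(m,\alpha,\beta)$-subsamplable dataset of $n$ points with $\Sigma\succeq I$ and all norms at most $R$. Then
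\[ n\ge\frac m{C\ln(4/\beta)}\Big(\alpha^2\,\Gamma(dT)+\frac{\alpha^2}{\gamma(\gamma+\alpha)}\,\Gamma(D)\Big). \]
If $\gamma\le\alpha\beta/64$, then in addition $n\ge m\,\Gamma(D)/(C\gamma)$.
\end{theorem}
\begin{proof}[Proof sketch]
To an isotropic dataset we add copies of one vector in an unknown direction, using as few copies as subsamplability allows. An accurate output identifies this direction within a large packing, and group privacy then bounds the number of copies from below. The full proof is in Appendix~\ref{apx:lower}.
\end{proof}

For fixed $\beta$, this matches Theorem~\ref{thm:main}(a) and (b) up to constants, unless $\alpha\beta/64<\gamma<\gamma_0$. Inside that window the bounds can differ by a factor of $O(1/\alpha)$. For fixed $\alpha$ and $\beta$ they match for every $\gamma\le1/16$. When $\beta\to0$, an additional gap of $O(\log(1/\beta))$ remains.

\section{Applications: Coping with a Constant Fraction of Outliers}
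\label{sec:app}
Let $\D$ be a distribution with second moment matrix $\Sigma_\D\succ0$, such that $x^T\Sigma_\D^{-1}x\le M$ almost surely. The input consists of $(1-\eta)n$ independent draws from $\D$, together with $\eta n$ outliers whose second moment matrix satisfies $\eta\Sigma_{\rm out}\preceq B\Sigma_\D$ for a constant $B$. For $M=O(d)$, the analysis in~\cite{MS25} allows $\eta=O(1/(d\log d\log R))$, because it needs a typical subsample to be free of outliers. A core exists under a much weaker condition.

\begin{corollary}
\label{cor:outliers}
Let $\eta\le1/2$ and $\gamma\le1/2$. In models (a) and (b), assume that $\Sigma_\D\succeq4I$ and that all norms are at most $R$. Run Algorithm~\ref{alg:main} with $\lambda=\Lambda=4M$ and $c=1/(8+4B)$, and let $\Phi$ be as in Lemma~\ref{lem:general}. There is a constant $C_B$, depending only on $B$, such that if
\[ n\ge C_B\,M\Big(\frac{\ln(2d/\xi)}{\gamma^2}+\Phi+\frac{\Gamma(D)}\gamma\Big), \]
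then w.p.\ $\ge1-2\xi$ we have $(1-2\gamma)(1-\eta)\Sigma_\D\preceq\tilde\Sigma\preceq(1+\gamma)\Sigma$.
\end{corollary}
\begin{proof}
Let $\Sigma_{\rm in}$ be the contribution to $\Sigma$ of the draws from $\D$. By the matrix Chernoff bound~\cite{Tro12}, the second moment matrix of at least $CM\ln(2d/\xi)/\gamma^2$ draws is within a factor of $1\pm\gamma$ of $\Sigma_\D$ w.p.\ $\ge1-\xi$. On this event,
\[ \Sigma\succeq\Sigma_{\rm in}\succeq(1-\gamma)(1-\eta)\Sigma_\D\succeq\Sigma_\D/4\qquad\text{and}\qquad\Sigma\preceq(2+B)\Sigma_\D. \]
Every draw from $\D$ thus has leverage at most $4M$, so $\Sigma_{\le4M}\succeq\Sigma_{\rm in}\succeq c\Sigma$. Now apply Lemma~\ref{lem:general} with $\gamma'=\gamma/(4+2B)$, for which $\gamma'\Sigma\preceq\gamma(1-\eta)\Sigma_\D$.
\end{proof}

For $M=O(d)$ the zCDP sample size is $\tilde O(d/\gamma^2+d^{3/2}/(\gamma\sqrt\rho))$, as in~\cite{MS25}, while the allowed fraction of outliers grows to $1/2$. As in that work, the upper bound on $\tilde\Sigma$ is relative to the whole input.

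\appendix

\section{Removing the Initial Parameters}
\label{apx:stable}
This appendix proves Lemma~\ref{lem:stable}. Datasets are arbitrary until we reach the utility analysis.

For an integer $k\ge1$, call $w\in[0,1]^n$ \emph{$k$-balanced} for $X$ if
\[ k\,w_ix_ix_i^T\preceq M_w:=\sum_jw_jx_jx_j^T\qquad\text{for all }i. \]
The $k$-balanced vectors form a compact set that contains $0$ and is closed under coordinatewise maxima. Hence the one that maximizes $\sum_iw_i$, which is the solution of a semidefinite program, dominates all the others. For this largest $w$, define $A_k(X)=M_w/k$.

\begin{claim}
\label{clm:Ak}\leavevmode
\begin{itemize}
\item[(i)] If $X'$ is $X$ or a neighbor of $X$, and $k\ge2$, then $A_k(X)\preceq A_{k-1}(X')$.
\item[(ii)] If $X^\circ$ is obtained from $X$ by replacing a point with $0$, then $A_k(X^\circ)\preceq A_k(X)$.
\item[(iii)] If $A=A_k(X)\succ0$, then $\sum_i\min\{1,x_i^TA^{-1}x_i\}=kd$.
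\end{itemize}
\end{claim}
\begin{proof}
(i) Let $w$ be the largest $k$-balanced vector for $X$. Choose an index outside of which $X$ and $X'$ agree, and obtain $w'$ from $w$ by zeroing that coordinate. Then $M_{w'}$ is the same for both datasets, and $M_{w'}\succeq(1-1/k)M_w$. So $w'$ is $(k-1)$-balanced for $X'$, and $A_{k-1}(X')\succeq M_{w'}/(k-1)\succeq M_w/k$.

(ii) Take the largest $k$-balanced vector for $X^\circ$ and zero its coordinate at the replaced point. The result is $k$-balanced for $X$ and has the same $M_w$.

(iii) Let $w$ be the largest $k$-balanced vector and $t_i=x_i^TA^{-1}x_i$. The $i$-th constraint reads $w_it_i\le1$. If $w_i<1$ and $w_it_i<1$, we could increase $w_i$ slightly and keep all constraints, because $M_w$ only grows. Hence $w_it_i=\min\{1,t_i\}$. Summing over $i$ gives $\tr(A^{-1}M_w)=kd$.
\end{proof}

Fix integers $k,h$ with $1\le h\le k/4$. For $A\succ0$, let $U_X(A)$ be the sum of $x_ix_i^T$ over the points with $x_i^TA^{-1}x_i\le1$. This matrix is monotone in $A$. For $0\le j\le h$, say that $X$ is \emph{$j$-safe} if
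\[ A_{k+j}(X)\succ0\qquad\text{and}\qquad U_X(A_{k+j}(X))\succeq(h+j)\,A_{k-j}(X). \]
Let $q(X)$ be the largest $j\in\{1,\dots,h\}$ for which $X$ is $j$-safe, or $0$ if there is none.

\begin{algorithm}[ht]
\caption{Range-Free Preconditioner}
\label{alg:stable}
\textbf{Input:} dataset $X$, core parameters $\lambda,c$, failure probability $\xi$, privacy parameters $\epsilon,\delta$.
\begin{algorithmic}[1]
\STATE $k\gets\lfloor cn/(2\lambda)\rfloor$, \quad $h\gets\lfloor ck/4\rfloor$, \quad $\nu\gets$ the sample size in Fact~\ref{fact:prob}(ii)
\STATE \textbf{if} $h<\frac C\epsilon\big(\sqrt{\nu\ln(2/\delta)}+\ln\frac2{\delta\xi}\big)$ \textbf{then return} $I$
\STATE \textbf{if} $q(X)+\mathrm{Lap}(4/\epsilon)<h/2$ \textbf{then return} $I$
\STATE Draw $z_1,\dots,z_\nu$ independently from $\mathcal N(0,A_k(X))$.
\STATE \textbf{return} $A=\frac k{n\nu}\sum_sz_sz_s^T$, or $I$ if this matrix is singular.
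\end{algorithmic}
\end{algorithm}

\begin{claim}
\label{clm:safe}
Let $j\ge1$. If $X$ is $j$-safe and $X'$ is $X$ or a neighbor of $X$, then $X'$ is $(j-1)$-safe. Consequently, $q$ has sensitivity $1$.
\end{claim}
\begin{proof}
Let $B=A_{k+j}(X)$ and $B^+=A_{k-j}(X)$. Claim~\ref{clm:Ak}(i) gives
\[ 0\prec B\preceq A_{k+j-1}(X'),\qquad A_{k-j+1}(X')\preceq B^+,\qquad B\preceq B^+. \]
Each term of $U_X(B)$ is at most $B$, and at most one of them is missing from $U_{X'}(B)$. Therefore
\[ U_{X'}(A_{k+j-1}(X'))\succeq U_{X'}(B)\succeq U_X(B)-B\succeq(h+j-1)B^+\succeq(h+j-1)A_{k-j+1}(X').\qedhere \]
\end{proof}

\begin{claim}
\label{clm:sens}
Let $h\ge2$, and let $X,X'$ be neighbors with $q(X)\ge1$. Then $A=A_k(X)$ and $A'=A_k(X')$ are positive definite. Moreover, the eigenvalues $1+\theta_1,\dots,1+\theta_d$ of $AA'^{-1}$ satisfy $\|\theta\|_2\le4/h$, and the same holds with $A$ and $A'$ exchanged.
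\end{claim}
\begin{proof}
Let $X$ and $X'$ differ at index $j$, and let $X^\circ$ be their common neighbor with $0$ at that index. By Claim~\ref{clm:safe}, $X$ is $1$-safe and so $X^\circ$ is $0$-safe. That is, $A_\circ=A_k(X^\circ)\succ0$ and $U_{X^\circ}(A_\circ)\succeq hA_\circ$. Claim~\ref{clm:Ak}(ii) gives $A,A'\succeq A_\circ$.

Let $t_i=x_i^TA^{-1}x_i$ and $t_i^\circ=x_i^TA_\circ^{-1}x_i\ge t_i$. Subtracting the identities of Claim~\ref{clm:Ak}(iii) for $X^\circ$ and $X$, we get
\[ \sum_{i\ne j}\big(\min\{1,t_i^\circ\}-\min\{1,t_i\}\big)=\min\{1,t_j\}\le1. \]
Every term on the left is nonnegative. Keeping only those with $t_i^\circ\le1$ yields
\[ 1\ge\tr\big((A_\circ^{-1}-A^{-1})\,U_{X^\circ}(A_\circ)\big)\ge h\tr\big((A_\circ^{-1}-A^{-1})A_\circ\big). \]
The same argument applies to $X'$ and $A'$.

Change coordinates so that $A_\circ=I$, which does not affect the eigenvalues of $AA'^{-1}$. Then $A^{-1}=I-E$ and $A'^{-1}=I-E'$, where $E,E'\succeq0$ have trace at most $1/h$. In particular $\|A\|\le2$, and so
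\[ \|\theta\|_2=\|A^{1/2}(E-E')A^{1/2}\|_F\le2(\tr E+\tr E')\le4/h. \]
This computation is symmetric in $A$ and $A'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
\textbf{Privacy.} Step 2 does not depend on the data, so assume that it is passed. Then $\Pr[|\mathrm{Lap}(4/\epsilon)|\ge h/2]\le\min\{\delta,\xi\}/4$. Fix neighbors $X,X'$. If $q(X)=q(X')=0$, then each run returns $I$ except w.p.\ $\delta/4$, and we are done.

Otherwise Claim~\ref{clm:sens} applies. The privacy loss of the $\nu$ samples, in either direction, is distributed as
\[ \frac12\sum_{s=1}^\nu\sum_{i=1}^d\big(\theta_ig_{s,i}^2-\ln(1+\theta_i)\big), \]
where the $g_{s,i}$ are independent standard Gaussians and $\|\theta\|_2\le4/h\le1/2$. Since $\theta-\ln(1+\theta)\le\theta^2$ for $|\theta|\le1/2$, its mean is at most $8\nu/h^2$. By Fact~\ref{fact:prob}(iii), w.p.\ $\ge1-\delta/4$ it exceeds its mean by $O\big((\sqrt{\nu\ln(2/\delta)}+\ln(2/\delta))/h\big)$. With a large enough constant in Step 2, the total is at most $\epsilon/4$. So the samples are $(\epsilon/4,\delta/4)$-indistinguishable on $X$ and $X'$. The test in Step 3 is $(\epsilon/4)$-DP, and the output is a function of the test result and the samples. Composition finishes the argument.

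\textbf{Utility.} The bound on $n$ ensures that Step 2 is passed. Let $G=n\Sigma_{\le\lambda}\succeq cn\Sigma$. Every core point satisfies $xx^T\preceq\lambda\Sigma\preceq G/(2k)$. So the indicator vector of the core is $k'$-balanced for every $k'\le2k$, and for these $k'$,
\[ G/k'\preceq A_{k'}(X)\preceq n\Sigma/k'. \]
In particular $A_{k+h}(X)\succeq G/(2k)\succ0$, so all core points are counted in $U_X(A_{k+h}(X))$. Hence
\[ U_X(A_{k+h}(X))\succeq G\succeq cn\Sigma\succeq c(k-h)A_{k-h}(X)\succeq2hA_{k-h}(X). \]
Thus $q(X)=h$, and Step 3 is passed w.p.\ $\ge1-\xi/4$. Finally, $c\Sigma\preceq\frac knA_k(X)\preceq\Sigma$, and Fact~\ref{fact:prob}(ii) gives $\frac c2\Sigma\preceq A\preceq2\Sigma$ w.p.\ $\ge1-\xi/4$.
\end{proof}

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:profile}}
\label{apx:profile}
We begin with a dimension-free inequality of Esseen type.

\begin{claim}
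\label{clm:esseen}
Let $W$ be a finitely supported random vector in $\R^d$. Suppose that the sum of $m$ independent copies of $W$ lies in some fixed ball of radius $r>0$ w.p.\ $\ge p$. Put $q=p^2/(2e^2)$ and $B=16\pi^2q^{-3}\ln(1/q)$. Then there is $w\in\R^d$ with
\[ \E\min\{\|W-w\|^2,r^2\}\le Br^2/m. \]
\end{claim}
\begin{proof}
Rescale so that $r=1$. Let $W'$ be an independent copy of $W$, and define
\[ \varphi(g)=\E\cos\ip g{W-W'}=|\E e^{i\ip gW}|^2\in[0,1]. \]
Let $S,S'$ be independent copies of the sum, and let $g$ be a standard Gaussian vector. Then
\[ \E_g[\varphi(g)^m]=\E\, e^{-\|S-S'\|^2/2}\ge p^2e^{-2}=2q. \]
So the set $\mathcal G=\{g:\varphi(g)^m\ge q\}$ has Gaussian measure at least $q$. On this set, $1-\varphi(g)\le\ln(1/q)/m$.

Fix $z\ne0$ and let $\sigma=\min\{\|z\|,1\}$. The density $f$ of $\ip gz$ is symmetric and unimodal. Comparing a sum with an integral, for $|x|\le\pi$ we get
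\[ \sum_{j\in\mathbb Z}f(x+2\pi j)\le f(0)+\frac1{2\pi}\le\frac1\sigma. \]
Hence $\ip gz$ is within $q\sigma/4$ of $2\pi\mathbb Z$ w.p.\ at most $q/2$. Since $1-\cos x\ge2\,\mathrm{dist}(x,2\pi\mathbb Z)^2/\pi^2$, it follows that
\[ \E_g\big[\one[g\in\mathcal G]\,(1-\cos\ip gz)\big]\ge\frac q2\cdot\frac2{\pi^2}\cdot\frac{q^2\sigma^2}{16}=\frac{q^3}{16\pi^2}\min\{\|z\|^2,1\}. \]
This also holds for $z=0$. Averaging over $z=W-W'$ gives $\E\min\{\|W-W'\|^2,1\}\le B/m$. Take $w$ to be the best value of $W'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Let $B\ge1$ be as in Claim~\ref{clm:esseen}, and put $K_1=96(B/p)^{3/2}$ and $K_0=2K_1$. If $K_1\alpha\ge1$ there is nothing to prove. So assume $K_1\alpha<1$, which gives $m\ge\alpha^{-2}>K_1^2\ge12B/p$.

Let $y=\Sigma^{-1/2}x$ for a uniform point $x$ of $X$, and let $\ell=\|y\|^2$. Fix a unit vector $u$. We must show that
\[ \E\big[\ip yu^2\,\one[\ell>L]\big]\le K_0(\alpha+\alpha^2m/L). \]
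Let $W=\ip yuy$, so that $\E W=u$, $\ip Wu=\ip yu^2$ and $\|W\|^2=\ell\ip yu^2$. Let $S_k$ be the $k$-th partial sum of a sequence of independent copies of $W$. Subsamplability implies
\begin{equation}
\label{eq:walk}
\Pr[\|S_k-ku\|\le\alpha k]\ge p\qquad\text{for all }k\ge m.
\end{equation}

\textbf{Truncation.} Apply Claim~\ref{clm:esseen} with $r=\alpha m$ to obtain $w$, and put $V=Br^2/m=B\alpha^2m\ge1$. Call a draw \emph{large} if $\|W-w\|>r$, and \emph{small} otherwise. Write $W=w+Y+J$, where $Y=(W-w)\one[\text{small}]$ and $J=(W-w)\one[\text{large}]$. The claim gives
\[ \E\|Y\|^2\le V\qquad\text{and}\qquad\Pr[\text{large}]\le B/m. \]

\textbf{The mean of the large draws.} We show that $\mu=\E J$ satisfies $\|\mu\|\le K_1\alpha$. Assume $\mu\ne0$. We have
\[ S_k-ku=\sum_{i\le k}(Y_i-\E Y)+\Big(\sum_{i\le k}J_i-k\mu\Big). \]
Let $m\le k\le2m$. The first sum has mean squared norm at most $2mV=2Br^2$, so its norm exceeds $2r\sqrt{B/p}$ w.p.\ at most $p/2$. Put $\omega=4r\sqrt{B/p}$. Combining this with~\eqref{eq:walk} and $\alpha k\le2r$, the event
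\[ \Big\|\sum_{i\le k}J_i-k\mu\Big\|\le\omega \]
has probability at least $p/2$. So the expected number of $k\in[m,2m]$ for which it occurs is at least $mp/2$.

We now bound the same number from above. Let $Q$ be the number of large draws among the first $2m$, so that $\E Q\le2B$. The partial sums $\sum_{i\le k}J_i$ with $k\le2m$ take at most $1+Q$ distinct values. Each value is within $\omega$ of $k\mu$ for at most $1+2\omega/\|\mu\|$ integers $k$. Therefore
\[ \frac{mp}2\le3B\Big(1+\frac{2\omega}{\|\mu\|}\Big). \]
As $3B\le mp/4$, this yields $\|\mu\|\le24B\omega/(mp)=K_1\alpha$.

\textbf{Conclusion.} From $u=w+\E Y+\mu$ and $\|\mu\|\le1$ we get $\|w\|\le2+\sqrt V\le3\sqrt V$. The large draws contribute
\[ \E\big[\ip yu^2\one[\text{large}]\big]=\ip{\mu+\Pr[\text{large}]\,w}u\le K_1\alpha+\frac{3B^{3/2}\alpha}{\sqrt m}\le K_0\alpha. \]
On a small draw with $\ell>L$ we have $\ip yu^2=\|W\|^2/\ell\le\|w+Y\|^2/L$. These draws therefore contribute at most
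\[ (\|w\|+\sqrt V)^2/L\le16V/L\le K_0\alpha^2m/L.\qedhere \]
\end{proof}

\subsection{Proof of Claim~\ref{clm:smallbeta}}
\label{apx:smallbeta}
\begin{proof}
Fix an integer $k\ge m$. Take two independent samples $(y_i)$ and $(y_i')$ of $k$ whitened points each, and let $Z_i=y_iy_i^T-y_i'y_i'^T$. These random matrices are independent and symmetrically distributed. By subsamplability, $\Pr[\|\sum_iZ_i\|>2\alpha k]\le2\beta$. Fact~\ref{fact:prob}(v) then gives $\Pr[\max_i\|Z_i\|>2\alpha k]\le4\beta$.

Let $\zeta=\Pr[\ell>2\alpha k+2d]$, where $\ell$ is the leverage of a uniform point. Markov's inequality gives $\Pr[\|y_i'\|^2\le2d]\ge1/2$. Since $\|Z_i\|\ge\|y_i\|^2-\|y_i'\|^2$, we get $\Pr[\|Z_i\|>2\alpha k]\ge\zeta/2$. Hence $1-4\beta\le e^{-k\zeta/2}$, which for $\beta\le1/8$ implies $\zeta\le12\beta/k$.

Taking $k=2^jm$ for $j\ge0$ gives $\Pr[\ell>2^j\Lambda]\le12\beta/(2^jm)$, and so
\[ \E\big[\ell\cdot\one[2^j\Lambda<\ell\le2^{j+1}\Lambda]\big]\le24\beta\Lambda/m. \]
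The first $\lceil\log_2(1/\alpha)\rceil$ of these intervals cover $(\Lambda,(1+\alpha)m]$. Summing over them and using $xx^T\preceq\ell(x)\Sigma$ proves the claim.
\end{proof}

\subsection{Proof of Claim~\ref{clm:noise}}
\label{apx:noise}
\begin{proof}
\textbf{Privacy.} Replacing a point changes $A^{-1/2}F_L(A)A^{-1/2}$ by $P-P'$, where $P,P'\succeq0$ have trace at most $L/n$. Thus $\|P-P'\|_F\le\sqrt2L/n$. By Fact~\ref{fact:dp}, adding $LZ/(n\sqrt{s\rho})$ is $s\rho$-zCDP, and symmetrizing the result is post-processing.

In model (b), let $\sigma=L/(ns\epsilon)$. The Wishart matrix $\sigma ZZ^T$ has $d+1$ degrees of freedom, so its density on symmetric matrices is $g(W)\propto e^{-\tr W/(2\sigma)}\one[W\succ0]$. For $P\succeq0$ and every symmetric $W$, we have $g(W+P)\ge e^{-\tr P/(2\sigma)}g(W)$. The density of the noise is $f(N)=\int g(N+W)g(W)\,dW$, and so $f(N+P)\ge e^{-\tr P/(2\sigma)}f(N)$. Since $f$ is even, the same lower bound holds for $f(N-P)$. Hence
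\[ f(N+P-P')\ge e^{-L/(n\sigma)}f(N)=e^{-s\epsilon}f(N), \]
which gives $s\epsilon$-DP.

\textbf{Size of the noise.} The quantity $(\sum_t\|Z_t\|^2)^{1/2}$ is a $1$-Lipschitz function of the Gaussian entries, and its mean is $O(\sqrt{d\tau})$. By Fact~\ref{fact:prob}(i), w.p.\ $\ge1-\xi/4$ we have $\sum_t\|Z_t\|^2\le C(d\tau+\ln(1/\xi))$. The same holds for the $Z_t'$. In models (a) and (c), Cauchy--Schwarz gives
\[ \frac1\tau\sum_t\|N_t\|\le\frac Ln\sqrt{\frac2\rho\sum_t\|Z_t\|^2}. \]
In model (b) we have $\frac1\tau\sum_t\|N_t\|\le\frac{2L}{n\epsilon}\sum_t(\|Z_t\|^2+\|Z_t'\|^2)$. The claim follows in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{apx:lower}
\begin{proof}
\textbf{The instances.} Let $h=\lfloor n/(2d)\rfloor\ge n/(4d)$. Fix $s>0$ and an integer $1\le k\le n/2$. For a unit vector $v$, the dataset $X_v$ consists of $h$ copies of $\sqrt{n/h}\,e_j$ for each standard basis vector $e_j$, then $k$ \emph{planted} copies of $\sqrt{sn/k}\,v$, and zeros in the remaining positions. Its second moment matrix is $\Sigma_v=I+svv^T\succeq I$. With $\bar s=s/(1+s)$, a planted point has leverage $\ell=\bar sn/k$. Put $b=\ln(4/\beta)$. We use three settings:
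\begin{itemize}
\item[(A)] $s=R^2/(\alpha^2m)\ge4$ and $k=\lceil8b\bar s(\bar s+\alpha)n/(\alpha^2m)\rceil$;
\item[(B)] $s=16\gamma\le1$, with the same formula for $k$;
\item[(C)] $s=16\gamma$ and $k=\lceil sn/m\rceil$, used only when $\gamma\le\alpha\beta/64$.
\end{itemize}
The assumptions on $m$ and $n$ ensure that $k\le n/2$. The unplanted points have squared norm and leverage at most $4d\le m$. In (A) and (B) we have
\begin{equation}
\label{eq:lev}
\ell(\bar s+\alpha)\le\alpha^2m/(8b),
\end{equation}
and in particular $\ell\le m/2$. In (A), $k\ge n/(\alpha^2m)$, so a planted point has squared norm $sn/k\le R^2$. In (B) its squared norm is $(1+s)\ell\le m$. In (C) both its squared norm and its leverage are at most $m$. So in every setting all norms are at most $R$, the set $\Ptail$ is empty, and $\Seff=\Sigma_v$.

\textbf{Subsamplability.} Draw $m'\ge m$ points. The unplanted points contribute a diagonal matrix. Each diagonal entry is an average of variables in $[0,4d]$ with mean $1$. By Fact~\ref{fact:prob}(iv) and a union bound, all entries lie within $\alpha/2$ of $1$ w.p.\ $\ge1-\beta/2$.

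The planted points contribute $\hat s\,vv^T$, where $\E\hat s=s$. Since $I\preceq\Sigma_v$ and $(1+s)vv^T\preceq\Sigma_v$, it suffices to show that $|\hat s-s|\le\alpha(1+s)/2$ w.p.\ $\ge1-\beta/2$. The quantity $\hat s/(1+s)$ is an average of $m'$ variables in $[0,\ell]$ with mean $\bar s$. In (A) and (B), Fact~\ref{fact:prob}(iv) and~\eqref{eq:lev} bound the failure probability by
\[ 2\exp\Big(-\frac{m\alpha^2}{8\ell(\bar s+\alpha)}\Big)\le2e^{-b}=\beta/2. \]
In (C) we have $s\le\alpha\beta/4$. Markov's inequality gives $\hat s\le\alpha/2$ w.p.\ $\ge1-\beta/2$, and then $|\hat s-s|\le\alpha/2$. Thus every $X_v$ is $(m,\alpha,\beta)$-subsamplable.

\textbf{The packing.} Let $E_v$ be the set of matrices that satisfy~\eqref{eq:goal} for $X_v$. Suppose that $E_v$ and $E_{v'}$ intersect, where $v'\ne\pm v$. Then $(1-\gamma)\Sigma_v\preceq(1+\gamma)\Sigma_{v'}$. Testing this on a unit vector in the span of $v,v'$ that is orthogonal to $v'$ gives
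\[ 1-\ip v{v'}^2\le\frac{2\gamma}{(1-\gamma)s}\le\frac{4\gamma}s. \]
Let $\mathcal P$ be a maximal set of unit vectors in which all distinct pairs satisfy $1-\ip v{v'}^2>4\gamma/s$. The sets $E_v$ for $v\in\mathcal P$ are then disjoint.

For a uniform unit vector $v$ and a fixed $v'$, the variable $1-\ip v{v'}^2$ has density proportional to $t^{(d-3)/2}(1-t)^{-1/2}$ on $(0,1)$. The second factor is increasing, so this variable is at most $t$ with probability at most $t^{(d-1)/2}$. Maximality therefore gives $|\mathcal P|\ge(s/(4\gamma))^{(d-1)/2}\ge2$. In (A) this yields $\ln|\mathcal P|\ge\frac d4\ln(4s)\ge dT/4$. In (B) and (C) it yields $\ln|\mathcal P|\ge(d-1)\ln2\ge d/3$.

\textbf{Group privacy.} Let $\mathcal A$ be the algorithm and fix $v_0\in\mathcal P$. By disjointness, some other $v\in\mathcal P$ has
\[ \Pr[\mathcal A(X_{v_0})\in E_v]\le\frac\xi{|\mathcal P|-1}\le\frac{2\xi}{|\mathcal P|}, \]
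whereas $\Pr[\mathcal A(X_v)\in E_v]\ge1-\xi$. The two datasets differ in $k$ points. In model (b), this gives $1-\xi\le e^{k\epsilon}\cdot2\xi/|\mathcal P|$. In model (a), the R\'enyi divergence of order $2$ is at most $2k^2\rho$, and Cauchy--Schwarz gives $(1-\xi)^2\le e^{2k^2\rho}\cdot2\xi/|\mathcal P|$. For $\xi\le1/10$ we have $(1-\xi)^2/(2\xi)\ge\xi^{-1/2}$. So in both models,
\[ k\ge\tfrac12\,\Gamma\big(\ln|\mathcal P|+\ln(1/\xi)\big). \]
Since the privacy parameter is at most $1/C$, this forces $k\ge2$. Hence the ceiling in the definition of $k$ costs at most a factor of $2$, and we obtain
\[ \text{(A)}\ \ \frac{bn}{\alpha^2m}=\Omega(\Gamma(dT)),\qquad \text{(B)}\ \ \frac{b\gamma(\gamma+\alpha)n}{\alpha^2m}=\Omega(\Gamma(D)),\qquad \text{(C)}\ \ \frac{\gamma n}m=\Omega(\Gamma(D)). \]
Averaging the bounds on $n$ from (A) and (B) proves the first assertion, and (C) proves the second.
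\end{proof}

\end{document}
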